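\documentclass{llncs}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dev}{\mathit{Dev}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\mumax}{\mu_{\max}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Stochastic Service Placement with Arbitrary Independent Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When services with random demands are placed in a given set of datacenters, any demand beyond a datacenter's capacity has to be paid for. Shabtai, Raz and Shavitt showed how to nearly minimize the expected overflow when the demands are independent and normal. We remove the normality assumption. Consider $n$ independent demands with arbitrary finitely supported distributions and nonnegative means, and $k$ bins of arbitrary capacities. For every fixed $\eps>0$ we find, in polynomial time, a placement whose expected overflow is at most $1+\eps$ times the optimum, plus $\eps$ times the \emph{spare} capacity, plus an absolute constant times the sum of the $k$ largest means. No capacity is enlarged and no bound on the variances is needed. The method extends to convex piecewise linear prices. We also prove that, unless $\mathrm{P}=\mathrm{NP}$, the spare capacity term cannot be dropped, even if the other two terms are multiplied by $n^{1/9}$.
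\end{abstract}

\section{Introduction}
\label{sec:intro}

A cloud provider books a certain amount of a resource, such as bandwidth, in each of its datacenters, and then decides which service runs where. The demands are random. Whatever exceeds the booked amount must be bought at a higher price, so the provider wants a placement with small expected overflow. Shabtai, Raz and Shavitt \cite{SRS15} formulated this problem under the name SP-MED. For independent normal demands they found a simple rule: order the bins (datacenters) by capacity, order the services by variance to mean ratio, and give each bin a consecutive segment of services. They call the underlying idea \emph{risk unbalancing}.

Demands with rare large bursts are far from normal, even after many of them are added, and their first two moments may say little about the overflow. Take $k$ bins of capacity $N$, where $k$ divides $N$. Let $N$ services have demand $0$ or $2$ with equal probability. Let $(k-1)N$ others have demand $1+H$ with probability $1/(1+H^2)$, and $1-1/H$ otherwise. Every service has mean $1$ and variance $1$, but for large $H$ the second kind behaves like the constant $1$. Put $N$ services in each bin. If the first kind is kept together, the expected overflow is $\Theta(\sqrt N)$. If it is spread evenly, the expected overflow is $\Theta(\sqrt{kN})$. Means and variances do not distinguish these two placements.

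The usual approximation schemes for general distributions do not distinguish them either. Such schemes enlarge each bin by a factor $1+\eps$, or allow an error of $\eps$ times the total capacity. In the example this is $\eps kN$, which for large $N$ dwarfs both costs. The difficulty is typical of bins that hold many services. Capacity grows like $N$, while the overflow and a sensible amount of spare capacity grow like $\sqrt N$. A useful guarantee has to be on the smaller scale.

We give such a guarantee for independent demands with arbitrary finitely supported distributions and nonnegative means. Let $c$ be the total capacity, $\mu\le c$ the total mean demand, $\OPT$ the minimum expected overflow, and $A$ the sum of the $k$ largest means. For every fixed $\eps>0$ we find in polynomial time a placement with expected overflow at most
\[
(1+\eps)\,\OPT+\eps\,(c-\mu)+O(A).
\]
The number of bins is part of the input, the capacities may all differ, and the constant in the last term does not depend on $\eps$. That term amounts to the mean demand of a constant number of services per bin, however large their peaks or variances are. In the example the bound is $(1+\eps)\OPT+O(k)$.

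Neither additive term can be omitted unless $\mathrm{P}=\mathrm{NP}$. For the last one this follows from \textsc{Partition}. For the spare capacity term we prove a polynomial inapproximability gap, which also rules out a running time polynomial in $1/\eps$.

\section{Related work}
\label{sec:related}

Stochastic bin packing asks for few identical bins, each with a bounded overflow probability. It was introduced by Kleinberg, Rabani and Tardos \cite{KRT00}, and studied for specific families of distributions in \cite{GI99,WMZ11,BE12} and through mean and variance constraints in \cite{CKMZ19}. Breitgand and Epstein \cite{BE12} used sorting by variance to mean ratio for normal items. For arbitrary discrete distributions, Li and Yuan \cite{LY13} match the optimal number of bins when the capacity is multiplied by $1+\eps$ and the overflow probability is raised by $\eps$.

The work closest to ours is \cite{SRS15}, continued in \cite{SRS18a,SRS18b}. For normal demands, \cite{SRS15} shows that the best fractional placement is sorted, and bounds the additive loss from making it integral when no service is dominant. In that special case their algorithm is much faster than ours and needs no $\eps$.

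Adding the total capacity to the expected overflow gives the objective of extensible bin packing. On identical bins the deterministic version has an approximation scheme \cite{AAWY98}, and Sagnol and Schmidt genannt Waldschmidt \cite{SS20} obtain the ratio $1+1/e$ for arbitrary distributions. These guarantees allow an error proportional to $c$. Buchem et al.\ \cite{BRVW20} reach an error of $\eps$ times the largest job on each machine, for deterministic jobs and a constant number of different load targets. We know of no earlier scheme for general distributions whose error is on the scale of the spare capacity.

We borrow several tools. Separating large items from small ones, and describing the small ones by an additive signature, follows \cite{LY13}. Signatures built from characteristic functions appear in Li and Deshpande \cite{LD11}, and the Fourier formula for absolute moments is classical \cite{BE65}. We also use the shifting technique \cite{HM85}, the enumeration of logarithmically many integers with a logarithmic sum \cite{CK05}, and the rounding argument of Beck and Fiala \cite{BF81}.

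\section{Risk unbalancing without variances: an overview}
\label{sec:overview}

We measure a bin by its \emph{mismatch}, the expected absolute difference between its load and its capacity. The total mismatch is twice the expected overflow plus $c-\mu$, so our goal is essentially a relative approximation of the total mismatch.

Suppose a bin has mismatch at most $T$. Its capacity may be far larger than $T$, but its centered load is of order $T$. We show that the cost of the bin is determined, up to a small multiple of $T$, by one of constantly many \emph{types}. Having a given type is a linear condition on the services in the bin. If we knew the scale $T$ and the type of every bin, a linear program would therefore give a placement.

The obstacle is that the bins of an optimal placement occupy logarithmically many scales. A service that is risky at one scale may be harmless at another, so we have no common order in which to sort the services. The capacities span logarithmically many ranges as well. Guessing how the scales are distributed over these ranges would take superpolynomial time.

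Here we use the part of risk unbalancing that survives for every distribution. We do not sort the services, but we can sort the \emph{bins}: at a small cost, larger bins get larger scales. Suppose a risky set of services sits in a small bin and a much calmer set sits in a large one. Exchange them, and let the calm set leave behind just enough services to fill the large bin. The calm set only loses randomness. The risky set gains randomness that is negligible at its own scale. We order the exchanges so that each set receives services at most once, which keeps the errors from accumulating.

After this step only logarithmically many combinations of a scale and a capacity range occur. For each of them we need the number of bins of each type only roughly, and all these numbers together take logarithmically many bits. We try every possibility, solve the linear program, and round its solution.

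\section{Formal treatment}
\label{sec:formal}

The input consists of rational capacities $0\le c_1\le\dots\le c_k$ and independent demands $X_1,\dots,X_n$. Each demand is given by a finite list of rational values and probabilities. We require $\mu_i=\E X_i\ge0$, but individual values may be negative. Let $Y_i=X_i-\mu_i$. For $S\subseteq[n]$ we write $X(S)=\sum_{i\in S}X_i$, and likewise for other quantities indexed by services. Put $c=\sum_jc_j$, $\mu=\sum_i\mu_i$ and $\mumax=\max_i\mu_i$. Let $A$ be the sum of the $\min\{k,n\}$ largest means.

A \emph{placement} $\cS=(S_1,\dots,S_k)$ is a partition of $[n]$ into possibly empty sets. A set $S$ in a bin of capacity $\gamma$ has \emph{offset} $\mu(S)-\gamma$ and \emph{mismatch} $w(S,\gamma)=\E|X(S)-\gamma|$. The notation $O(\cdot)$ hides absolute constants, and $O_\eps(\cdot)$ hides constants that depend on $\eps$.

\subsection{The cost functions}

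A \emph{penalty} is a convex, $1$-Lipschitz, piecewise linear function $h:\R\to[0,\infty)$ with $h(0)=0$, given by finitely many rational pieces. It defines the cost
\[
D_h(\cS)=\sum_{j=1}^k\E\,h\bigl(X(S_j)-c_j\bigr).
\]
For $h(z)=z^+=\max\{z,0\}$ this is the expected overflow $\Dev(\cS)$ of SP-MED, whose minimum is $\OPT$. For $h(z)=|z|$ it is the total mismatch $W(\cS)$. Other penalties describe tiered overflow prices and charges for idle capacity. Since $|z|=2z^+-z$,
\begin{equation}
\label{eq:W}
W(\cS)=2\Dev(\cS)+c-\mu .
\end{equation}

By independence and Jensen's inequality, for $S'\subseteq S$ and any real $d$,
\begin{equation}
\label{eq:jensen}
\E\,h(Y(S')+d)\le\E\,h(Y(S)+d).
\end{equation}
In particular, for $S'\subseteq S$,
\begin{equation}
\label{eq:basic}
|\mu(S)-\gamma|\le w(S,\gamma)\qquad\text{and}\qquad \E|Y(S')|\le\E|Y(S)|\le 2w(S,\gamma).
\end{equation}

\subsection{The results}

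\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. For every fixed $\eps>0$ there is a deterministic polynomial time algorithm that takes $k$ capacities, independent finitely supported demands with nonnegative means, and a penalty $h$, and returns a placement $\cS$ such that
\[
D_h(\cS)\le D_h(\cS^*)+\eps\,W(\cS^*)+C A\qquad\text{for every placement }\cS^*.
\]
\end{theorem}

Applying the theorem with $\eps/2$ and using \eqref{eq:W} gives the bound stated in the introduction.

\begin{corollary}
\label{cor:med}
For the same demands and capacities and every fixed $\eps>0$, one can find in polynomial time a placement with
$\Dev(\cS)\le(1+\eps)\OPT+\eps(c-\mu)^++CA$.
\end{corollary}

\begin{theorem}
\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm always returns a placement with
\[
\Dev(\cS)\le n^{1/9}(\OPT+A)+(c-\mu)/n^2 .
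\]
This holds even if the capacities are equal, $c\ge\mu$, and the demands are independent, nonnegative and take five values each.
\end{theorem}

Taking $\eps=1/n^2$ shows that the running time in Corollary~\ref{cor:med} cannot be polynomial in $1/\eps$ unless $\mathrm{P}=\mathrm{NP}$. The exponent of our running time is doubly exponential in $1/\eps$, so the algorithm is of theoretical interest. We do not know whether $C$ can be replaced by $\eps$, and we do not treat the two overflow probability objectives of \cite{SRS15}.

\section{The single bin case}
\label{sec:single}

Fix a scale $T>0$ and a precision $\theta$ such that $1/\theta\ge16$ is an integer. In this section everything is measured in units of $T$. That is, we divide demands and capacities by $T$ and replace $h(z)$ by the penalty $h(Tz)/T$.

\subsection{Risk at a given scale}

The \emph{risk} of service $i$ is
\[
f_i=\E\min\{Y_i^2,|Y_i|\}.
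\]
It takes the place of the variance. Estimates of the following kind are classical (see \cite{K80}), and Appendix~\ref{app:risk} contains a proof.

\begin{lemma}
\label{lem:risk}
There is an absolute integer constant $K\ge1$ such that $\E|Y(S)|\le2$ implies $f(S)\le K$. Conversely, $\E|Y(S)|\le\sqrt{f(S)}+2f(S)$ for every $S$.
\end{lemma}

\subsection{Signatures and types}

We use the identity
\begin{equation}
\label{eq:fourier}
|z|=\frac2\pi\int_0^\infty\frac{1-\cos uz}{u^2}\,du .
\end{equation}
Let $\Lambda(z)$ be the right-hand side with the integral restricted to $[0,\theta]$. Then $\Lambda'(z)=\frac2\pi\int_0^{\theta z}\frac{\sin t}{t}dt$, so $|\Lambda'|\le2$ and $|\Lambda''|\le\theta$. Write
\[
h(z)=\alpha z+\beta+\sum_l p_l|z-z_l|,\qquad |\alpha|\le1,\quad p_l\ge0,\quad\sum_lp_l\le1,
\]
and let $h_0(z)=\alpha z+\beta+\sum_lp_l\Lambda(z-z_l)$ be the low frequency part of $h$. Define
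\[
\ell_i=\E\,h_0(Y_i)-h_0(0),\qquad \varphi_i(u)=\E\,e^{\ii uY_i},\qquad\psi_i(u)=1-\varphi_i(u).
\]
We have $\E Y_i=0$, $|h_0'|\le3$, $|h_0''|\le\theta$, $|e^{\ii x}-1|\le\min\{|x|,2\}$ and $|e^{\ii x}-1-\ii x|\le\min\{x^2/2,2|x|\}$. Hence, for $u\ge0$,
\begin{equation}
\label{eq:bounds}
|\ell_i|\le6f_i,\qquad|\psi_i(u)|\le2u(1+u)f_i,\qquad|\varphi_i'(u)|\le(2+u)f_i .
\end{equation}

\begin{definition}[Signature]
Let $U$ be the set of multiples of $\theta^3$ in $[\theta,1/\theta]$. The \emph{signature} $v_i$ of service $i$ is the real vector with coordinates $f_i$, $\ell_i$, and $\Re\psi_i(u)$, $\Im\psi_i(u)$ for $u\in U$.
\end{definition}

A signature has at most $3\theta^{-4}$ coordinates, and by \eqref{eq:bounds},
\begin{equation}
\label{eq:norm}
\|v_i\|_\infty\le4\theta^{-2}f_i .
\end{equation}
Put $\delta=\theta^{10}$. A service is \emph{small} if $f_i\le\delta$, and \emph{large} if $\delta<f_i\le K$. The \emph{class} of a large service is the vector $(v_i,\mu_i)$ with every coordinate rounded down to a multiple of $\theta^{12}$. Let $V(S)$ be the sum of the signatures of the small services in $S$.

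\begin{lemma}
\label{lem:compare}
Let $S$ and $S'$ consist of small and large services, with the same number of large services in every class. Suppose that $f(S)$, $f(S')$ and $|d|$ are $O(1)$, that $\|V(S)-V(S')\|_\infty=O(\theta^2)$, and that $|d-d'|=O(\theta)$. Then
\[
\bigl|\E\,h(Y(S)+d)-\E\,h(Y(S')+d')\bigr|=O(\theta).
\]
The constant in the conclusion depends only on those in the assumptions.
\end{lemma}

The proof is in Appendix~\ref{app:compare}. The lemma tells us what has to be recorded about a bin.

\begin{definition}[Type]
Suppose $w(S,\gamma)\le1$ and $\mumax\le1$. The \emph{type} of $(S,\gamma)$ consists of the number $n_\kappa$ of large services of $S$ in each class $\kappa$, the vector $\bar V$ obtained by rounding $V(S)$ down to multiples of $\theta^2$, and the number $\bar d$ obtained by rounding the offset down to a multiple of $\theta$.
\end{definition}

For such a pair, \eqref{eq:basic} and Lemma~\ref{lem:risk} give $f(S)\le K$. So every service of $S$ is small or large, and at most $K/\delta$ are large. By \eqref{eq:basic} and \eqref{eq:norm}, all types belong to an explicit finite set whose size $\Gamma$ depends only on $\theta$.

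\section{The general case}
\label{sec:general}

We return to the original units. We may assume that $\eps=1/m$ for an integer $m\ge3$, and we set
\[
R=2^m,\qquad\theta=\frac1{2R}.
\]
Throughout this section $B>0$ is an error budget with $B\ge k\mumax$, and $\cS^*$ is a placement with $\eps W(\cS^*)\le B$. We look for a placement of cost at most $D_h(\cS^*)+O(B)$.

\subsection{Sorting the bins by risk}

A \emph{shift} $s\in\{1,\dots,m\}$ defines a \emph{tolerance} $\tau_g$ and a \emph{scale} $T_g$ for every \emph{level} $g\ge0$:
\[
\tau_0=B/k,\qquad\tau_g=2^sR^{g-1}\tau_0\quad(g\ge1),\qquad T_g=\tau_g/\theta .
\]
Thus $\mumax\le\tau_0$ and $2\tau_g\le\tau_{g+1}\le R\tau_g$. Let $G=\lfloor\log_2(3k)\rfloor+1$ and $q_g=\lceil B/(G\tau_g)\rceil$.

A \emph{layout} is a sequence of nonnegative integers $a_0,\dots,a_{G-1}$ with $\sum_ga_g\le5G$ and $\sum_ga_gq_g\ge k$. It gives a level $g(j)$ to every bin $j$ as follows. Going from the largest bin to the smallest, the first $a_{G-1}q_{G-1}$ bins get level $G-1$, the next $a_{G-2}q_{G-2}$ get level $G-2$, and so on until the bins run out. The bins of level $g$ form \emph{block} $g$. Note that $g(j)$ is nondecreasing in $j$.

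\begin{lemma}[Risk unbalancing]
\label{lem:sort}
There are a shift, a layout and a placement $\cS'$ such that
\begin{enumerate}
\item $\sum_j\tau_{g(j)}\le4B$;
\item $w(S'_j,c_j)\le T_{g(j)}$ for every bin $j$;
\item $D_h(\cS')\le D_h(\cS^*)+28B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We regard $S^*_1,\dots,S^*_k$ as \emph{groups} that will move between bins and gain or lose services. Let $t_r=w(S_r^*,c_r)$ and $d_r=\mu(S^*_r)-c_r$ be the original mismatch and offset of group $r$.

\smallskip\noindent\emph{Choosing the levels.}
Let the level $g_r$ of group $r$ be the least nonnegative integer with
\begin{equation}
\label{eq:level}
t_r\le\tau_{g_r+1}.
\end{equation}
As $s$ runs over $1,\dots,m$, the values $\tau_{g_r}$ with $g_r\ge1$ are distinct numbers of the form $2^p\tau_0$, with $p$ an integer, and all are below $t_r$. Their sum is at most $2t_r$. So some shift satisfies
\[
\sum_r\tau_{g_r}\le k\tau_0+2W(\cS^*)/m\le3B .
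\]
Fix this shift. Since $\tau_g\ge2^gB/k$, all levels are less than $G$.

Next, for $g=G-1,\dots,1$, raise groups from lower levels to level $g$ until the number $N_g$ of groups at level $g$ is a multiple of $q_g$, or no lower group is left. This preserves \eqref{eq:level}. Each level adds at most $(q_g-1)\tau_g\le B/G$ to the sum of the tolerances, which ends up at most $4B$. Put $a_g=\lceil N_g/q_g\rceil$. Then $\sum_ga_g\le G+\sum_gN_gG\tau_g/B\le5G$. Only the lowest nonempty level can have $N_g\ne a_gq_g$. Hence $(a_g)$ is a layout whose block $g$ has exactly $N_g$ bins, and item 1 holds.

\smallskip\noindent\emph{Shrinking a group.}
Fix an order of the services in $S_r^*$. For $0\le\gamma\le c_r$, let $S_r(\gamma)$ be empty if $\gamma+d_r<0$. Otherwise let it be the longest prefix of $S^*_r$ with mean at most $\gamma+d_r$. These sets grow with $\gamma$, and $S_r(c_r)=S_r^*$. Let $d_r(\gamma)=\mu(S_r(\gamma))-\gamma$. We claim that for every penalty $h'$,
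\begin{equation}
\label{eq:shrink}
\E\,h'\bigl(X(S_r(\gamma))-\gamma\bigr)\le\E\,h'\bigl(X(S^*_r)-c_r\bigr)+\mumax .
\end{equation}
If $\gamma+d_r\ge0$, then $d_r-\mumax\le d_r(\gamma)\le d_r$, and the claim follows from \eqref{eq:jensen} and the Lipschitz property. Otherwise the set is empty and $d_r<d_r(\gamma)=-\gamma\le0$. A penalty is nonincreasing on $(-\infty,0]$, so $h'(-\gamma)\le h'(d_r)$, and \eqref{eq:jensen} again gives the claim. In both cases \eqref{eq:basic} yields
\begin{equation}
\label{eq:offset}
|d_r(\gamma)|\le t_r+\mumax .
\end{equation}

\smallskip\noindent\emph{Exchanging groups.}
We move every group to the block of its level, treating the levels from highest to lowest. We maintain the following invariant: a group $r$ that has never received services sits in a bin of some capacity $\gamma\le c_r$ and consists of $S_r(\gamma)$.

Suppose the levels above $g$ are done, and a group $r$ of level $g$ is outside block $g$. It then sits in a lower block, in a bin of some capacity $\gamma$. Some bin of block $g$, of capacity $\gamma'\ge\gamma$, holds a group $r'$ of level below $g$. Groups receive services only while their own level is treated, so $r'$ consists of $S_{r'}(\gamma')$. Exchange the bins of $r$ and $r'$, and transfer $Q=S_{r'}(\gamma')\setminus S_{r'}(\gamma)$ from $r'$ to $r$. The invariant is preserved. For group $r$, load minus capacity changes by
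\[
X(Q)-(\gamma'-\gamma)=Y(Q)+d_{r'}(\gamma')-d_{r'}(\gamma).
\]
By \eqref{eq:basic} and \eqref{eq:offset}, the expected absolute value of this change is at most $4t_{r'}+2\mumax$. This is at most $6\tau_g$, because $t_{r'}\le\tau_{g_{r'}+1}\le\tau_g$. Group $r$ is now in its block and is never touched again.

Let $\cS'$ be the final placement. Each group first shrinks some number of times and then receives services at most once. By \eqref{eq:shrink}, its cost under any penalty grows in total by at most $7\tau_{g_r}$. For the penalty $h$ this gives item 3. For the penalty $|z|$ it gives a final mismatch of at most $(R+7)\tau_{g_r}\le T_{g_r}$, which is item 2. \qed
\end{proof}

\subsection{Plans}

By \eqref{eq:basic}, every capacity is at most $\mu+W(\cS^*)$. Hence
\begin{equation}
\label{eq:cap}
c_k\le(n+mk)\tau_0 .
\end{equation}
Let $\eta=\delta/(4K)$. Divide the capacities into the \emph{ranges} $[0,\tau_0]$ and $\bigl(\tau_0(1+\eta)^{p-1},\tau_0(1+\eta)^p\bigr]$ for $p\ge1$. A \emph{cell} is a nonempty set consisting of all bins in one block and one range. Both blocks and ranges are intervals in the list of bins. So the number of cells is at most
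\[
P=G+1+\lceil\log_{1+\eta}(n+mk)\rceil=O_\eps(\log(n+k)).
\]
This is where the sorting is used: the number of levels and the number of ranges are added, not multiplied.

Let $q'_g=\lceil B/(P\Gamma T_g)\rceil$. A \emph{plan} consists of a shift, a layout, and a nonnegative integer $b_{Z,\sigma}$ for every cell $Z$ and type $\sigma$, with $\sum b_{Z,\sigma}\le4P\Gamma/\theta$. In a cell $Z$ of level $g$, we go through the types in a fixed order and assign type $\sigma$ to the next $b_{Z,\sigma}q'_g$ bins. We require that the cell has enough bins for this. The remaining bins are \emph{free}.

There are at most $2^{x+y}$ sequences of $x$ nonnegative integers with sum at most $y$. Therefore the number of plans is at most
\[
m\cdot2^{6G}\cdot2^{P\Gamma(1+4/\theta)}=(n+k)^{O_\eps(1)} .
\]

Every plan has a linear program. In the constraints of bin $j$, risks, signatures, classes and types are taken at scale $T_{g(j)}$. There is a variable $x_{ij}\ge0$ whenever service $i$ is small or large at that scale. Every service $i$ has the constraint $\sum_jx_{ij}=1$. A bin $j$ of type $((n_\kappa),\bar V,\bar d)$ has the constraints
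\begin{gather*}
\sum_{i\in\kappa}x_{ij}=n_\kappa\quad\text{for every class }\kappa,\qquad\quad
\Bigl\|\sum_{i\text{ small}}v_ix_{ij}-\bar V\Bigr\|_\infty\le2\theta^2,\\
\Bigl|\sum_i\mu_ix_{ij}-c_j-\bar d\,T_{g(j)}\Bigr|\le2\tau_{g(j)} .
\end{gather*}
A free bin $j$ has the constraints
\[
\sum_if_ix_{ij}\le K+1,\qquad\quad\Bigl|\sum_i\mu_ix_{ij}-c_j\Bigr|\le2T_{g(j)} .
\]

\begin{lemma}
\label{lem:plan}
The shift and layout of Lemma~\ref{lem:sort} extend to a plan with the following properties.
\begin{enumerate}
\item There is a permutation $\pi$ of the bins that preserves every cell, such that each bin $j$ that is not free is assigned the type of $(S'_{\pi(j)},c_{\pi(j)})$.
\item The scales of the free bins sum to at most $B$.
\item The linear program is feasible.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sort}, each pair $(S'_j,c_j)$ has a type at scale $T_{g(j)}$. If type $\sigma$ occurs $N_{Z,\sigma}$ times in a cell $Z$ of level $g$, put $b_{Z,\sigma}=\lfloor N_{Z,\sigma}/q'_g\rfloor$. These numbers sum to at most $\sum_jP\Gamma T_{g(j)}/B\le4P\Gamma/\theta$. So they form a plan, and item 1 holds. Each pair $(Z,\sigma)$ leaves at most $q'_g-1$ bins free, and $(q'_g-1)T_g\le B/(P\Gamma)$. This gives item 2.

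For item 3, put $S'_{\pi(j)}$ in bin $j$. Consider one cell, with tolerance $\tau$, scale $T$ and smallest capacity $\gamma$. The move changes the offset of $S'_{\pi(j)}$ by $-\Delta_j$, where $\Delta_j=c_j-c_{\pi(j)}$. These numbers sum to zero over the cell. If all $|\Delta_j|\le\tau$, the constraints of the cell already hold.

Otherwise the cell is not in the range $[0,\tau_0]$, and $\tau<\max_j|\Delta_j|\le\eta\gamma$. Every set in the cell has mean at least $\gamma-T$ and at most $K/\delta$ large services. So its small services have total mean at least
\[
\gamma-T-(K/\delta)\mumax\ \ge\ \gamma-2(K/\delta)\tau\ \ge\ \gamma/2 .
\]
Each bin with $\Delta_j<0$ now gives the same fraction of all its small services to a pool, so that it loses mean exactly $|\Delta_j|$. This fraction is at most $2|\Delta_j|/\gamma\le2\eta$. The pool has mean $\Delta=\sum_j\Delta_j^+$ and risk at most $2K\Delta/\gamma$. Each bin with $\Delta_j>0$ takes the share $\Delta_j/\Delta$ of the pool.

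All offsets are now back to their values before the move, and no large service has entered the pool. Each bin has gained or lost risk at most $2K\eta=\delta/2$. By \eqref{eq:norm}, its sum of small signatures has changed by at most $2\theta^8\le\theta^2$ in each coordinate. Hence all constraints hold. \qed
\end{proof}

\subsection{The algorithm}

We have to round the linear program while keeping the class counts exact. The number of other constraints per bin depends on $\eps$, but the error in the mean must not. The following form of the Beck--Fiala argument, proved in Appendix~\ref{app:round}, achieves both.

\begin{lemma}
\label{lem:round}
Let $E$ be the disjoint union of $E_1$ and $E_2$. Let $\mathcal A$ be a partition of $E$ and $\mathcal B$ a partition of $E_1$. Let $x\in[0,1]^E$ be rational, with an integer sum on every part of $\mathcal A$ and of $\mathcal B$. Let $M$ be a rational matrix whose columns are indexed by $E_2$ and have $\ell_1$ norm at most $1$. Then one can find in polynomial time $\hat x\in\{0,1\}^E$ with the same sum as $x$ on every part, and with $\|M(\hat x-x)|_{E_2}\|_\infty\le2$.
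\end{lemma}

We apply the lemma to a solution of the linear program. The partition $\mathcal A$ groups the variables by service. The set $E_1$ consists of the variables of large services in bins that are not free, and $\mathcal B$ groups them by bin and class. Each bin has its own rows in $M$. The column of a variable $x_{ij}$ in $E_2$ is zero outside the rows of bin $j$, where it equals
\[
\Bigl(\frac{v_i}{\theta^2},\frac{\mu_i}{2\tau_{g(j)}}\Bigr)\ \text{ if $j$ is not free},\qquad
\Bigl(\frac{f_i}{2K},\frac{\mu_i}{2\tau_{g(j)}}\Bigr)\ \text{ if $j$ is free}.
\]
In the first case $i$ is small, so by \eqref{eq:norm} the $\ell_1$ norm is at most $3\theta^{-4}\cdot4\theta^{-2}\delta/\theta^2+\frac12=12\theta^2+\frac12\le1$. In the second case both entries lie in $[0,\frac12]$.

The total mismatch of any placement is a rational number of polynomial length. So, for the demands obtained in step 1 below, there is a polynomially bounded $L$ such that $k\mumax$ and every value of $\eps W$ is either zero or in $[2^{-L},2^L]$.

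\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{center}\underline{\textit{The placement algorithm}}\end{center}
\begin{enumerate}
\item For each of the $\min\{k,n\}$ services with the largest means, replace $X_i$ by $X_i-\mu_i$. Use the modified demands from now on.
\item Start a list of candidates with an arbitrary placement.
\item For every power of two $B\in[2^{-L},2^L]$ that satisfies $B\ge k\mumax$ and \eqref{eq:cap}, and for every plan, solve the linear program. If it is feasible, round the solution by Lemma~\ref{lem:round} and add the placement to the list.
\item Estimate the cost of every candidate, and return one with the least estimate.
\end{enumerate}
\end{minipage}}
\end{center}

Appendix~\ref{app:compute} explains how to work with rational signatures, and how to compute estimates whose error is at most $6\eps W(\cS^*)$ for every placement $\cS^*$. The running time is then polynomial for fixed $\eps$.

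\begin{proof}[of Theorem~\ref{thm:main}]
Step 1 changes $D_h$ and $W$ by at most $A$ on every placement, and afterwards $k\mumax\le A$. It therefore suffices to prove that, for the modified demands, the output costs at most
\[
D_h(\cS^*)+O(B^*),\qquad\text{where }B^*=\max\{k\mumax,\eps W(\cS^*)\}.
\]
The theorem then follows by dividing $\eps$ by an absolute constant.

If $B^*=0$, then by \eqref{eq:basic} all demands are zero and all placements cost the same. Otherwise step 3 tries some $B\in[B^*,2B^*]$ together with the plan of Lemma~\ref{lem:plan}. Let $\hat\cS$ be the resulting candidate. Consider a bin $j$ with tolerance $\tau$ and scale $T$.

Suppose $j$ is free. By the constraints and Lemma~\ref{lem:round}, $f(\hat S_j)\le5K+1$ and the offset is at most $2T+4\tau$ in absolute value. By Lemma~\ref{lem:risk} the mismatch, and hence the cost, is $O(T)$. The free bins therefore cost $O(B)$ in total.

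Suppose $j$ is not free, and let $S'=S'_{\pi(j)}$. The sets $\hat S_j$ and $S'$ have the same class counts, and $\|V(\hat S_j)-V(S')\|_\infty\le5\theta^2$. Since risk is a coordinate of the signature, $f(\hat S_j)\le f(S')+O(\theta^2)=O(1)$. Rounding changes the total mean of the small services by at most $4\tau$. It changes that of the large services by at most $(K/\delta)\theta^{12}T\le K\tau$, because the class counts are preserved and means within a class differ by at most $\theta^{12}T$. So the offsets of $(\hat S_j,c_j)$ and $(S',c_{\pi(j)})$ differ by $O(\tau)=O(\theta T)$. By Lemma~\ref{lem:compare}, their costs differ by $O(\tau)$.

All costs are nonnegative, so summing over the bins and using Lemma~\ref{lem:sort} gives
\[
D_h(\hat\cS)\le D_h(\cS')+O\Bigl(B+\sum_j\tau_{g(j)}\Bigr)\le D_h(\cS^*)+O(B).
\]
Step 4 loses at most another $12\eps W(\cS^*)=O(B^*)$. \qed
\end{proof}

\section{The spare capacity term is necessary}
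\label{sec:hard}

Fowler, Paterson and Tanimoto \cite{FPT81} proved that it is NP-hard to decide whether $N$ given points in the plane can be covered by $k$ axis-parallel squares of a given size. Centering such a square at each point turns this into the question whether $k$ points can pierce $N$ rectangles. Axis-parallel rectangles that intersect pairwise have a common point. So it is NP-hard to decide whether $N$ closed axis-parallel rectangles can be divided into $k\le N$ pairwise intersecting families. Replacing coordinates by their ranks, we may assume they are integers in $[1,2N]$.

\begin{proof}[of Theorem~\ref{thm:hard}]
Take such an instance, with $N$ sufficiently large. Put $\lambda=N^{-100}$ and $J=\lambda^{-8}$. There are $k$ bins of capacity $100N$. Each rectangle $[l,r]\times[l',r']$ gives $J$ independent services with the following distribution.
\[
\begin{array}{c|cccc}
\text{kind}&1&2&3&4\\\hline
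\text{demand}&\ 60N+l\ &\ 40N-r\ &\ 70N+l'\ &\ 30N-r'\ \\
\text{probability}\ &\lambda^6/J&\lambda^5/J&\lambda^7/J&\lambda^4/J
\end{array}
\]
With the remaining probability the demand is zero. Call a nonzero demand a \emph{burst}. We have $n=N^{801}$, $A=O(N^2\lambda^{12})$ and $\mu=O(N^2\lambda^4)$. In particular $\mu\le c\le100N^2$.

Suppose the division exists, and give each family a bin. A single burst fits in a bin. So do two bursts of kinds $(1,4)$, $(2,2)$, $(2,4)$ or $(4,4)$. Two bursts of kinds $(1,2)$ or $(3,4)$ in the same bin also fit, because their rectangles intersect. Call the remaining pairs, of kinds $(1,1)$, $(1,3)$, $(2,3)$ and $(3,3)$, \emph{bad}. Every burst is at most $72N$, and $t\le3\binom t3$ for $t\ge3$. So the total overflow is at most $216N$ times the number of bad pairs plus triples of bursts. In expectation there are $O(N^2\lambda^{12})$ bad pairs and $O(N^3\lambda^{12})$ triples. Hence $\OPT=O(N^4\lambda^{12})$, and since $n^{1/9}=N^{89}$,
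\begin{equation}
\label{eq:yes}
n^{1/9}(\OPT+A)+(c-\mu)/n^2=O(N^{93}\lambda^{12})=O(\lambda^{11}/N^7).
\end{equation}

Now take any placement. For each rectangle choose a \emph{home}, a bin that holds at least $J/N$ of its services. Suppose two disjoint rectangles have the same home. If they are separated horizontally, a burst of kind 1 from the right one and a burst of kind 2 from the left one overflow this bin by at least $1$. The probability that both occur in the bin is at least
\[
\bigl(1-e^{-\lambda^6/N}\bigr)\bigl(1-e^{-\lambda^5/N}\bigr)\ge\frac{\lambda^{11}}{4N^2}.
\]
If they are separated vertically, kinds 3 and 4 give the same lower bound. This bound exceeds \eqref{eq:yes}.

Thus, whenever a division exists, the homes in a placement with the stated guarantee form one. This can be checked in polynomial time, so the algorithm would decide the rectangle problem. \qed
\end{proof}

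\appendix

\section{Proof of Lemma \ref{lem:risk}}
\label{app:risk}

Suppose $\E|Y(S)|\le2$, and let $\varphi_S=\prod_{i\in S}\varphi_i$. Then $|1-\varphi_S(u)|\le2u$ for $u\ge0$, so $|\varphi_S(u)|^2\ge\frac14$ on $[0,\frac14]$. We have $1-x\le-\ln x$ for all $x>0$, and $-\ln x\le2(1-x)$ on $[\frac14,1]$. Hence, for $0\le u\le\frac14$,
\[
\sum_{i\in S}\bigl(1-|\varphi_i(u)|^2\bigr)\le-\ln|\varphi_S(u)|^2\le2\bigl(1-|\varphi_S(u)|^2\bigr).
\]
Let $\tilde Y_i$ be independent copies of the $Y_i$. Then $|\varphi_i|^2$ is the characteristic function of $Y_i-\tilde Y_i$, and $|\varphi_S|^2$ is that of $Y(S)-\tilde Y(S)$. Dividing by $u^2$, integrating and using \eqref{eq:fourier}, we get
\[
\sum_{i\in S}\E\int_0^{1/4}\frac{1-\cos\bigl(u(Y_i-\tilde Y_i)\bigr)}{u^2}\,du\le\pi\,\E|Y(S)-\tilde Y(S)|\le4\pi .
\]
For every real $y$,
\[
\int_0^{1/4}\frac{1-\cos uy}{u^2}\,du=|y|\int_0^{|y|/4}\frac{1-\cos t}{t^2}\,dt=\Omega\bigl(\min\{y^2,|y|\}\bigr).
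\]
The convex function $H(y)=\sqrt{1+y^2}-1$ satisfies $H(y)\le\min\{y^2,|y|\}\le3H(y)$. By Jensen's inequality,
\[
f(S)\le3\sum_{i\in S}\E H(Y_i)\le3\sum_{i\in S}\E H(Y_i-\tilde Y_i)=O(1).
\]

For the converse, write $Y_i=Y_i'+Y_i''$ with $Y'_i=Y_i\mathbf 1\{|Y_i|\le1\}$. Since $\E Y(S)=0$,
\[
\E|Y(S)|\le\sqrt{\operatorname{Var}Y'(S)}+2\sum_{i\in S}\E|Y_i''|\le\sqrt{f(S)}+2f(S).
\]
This completes the proof. \qed

\section{Proof of Lemma \ref{lem:compare}}
\label{app:compare}

Since $h$ is $1$-Lipschitz, we may assume $d=d'$. We repeatedly use the inequality $|\prod x_i-\prod y_i|\le\sum|x_i-y_i|$ for complex numbers in the unit disk.

\subsection{An expansion of the cost}

We first show that
\begin{equation}
\label{eq:expand}
\begin{split}
\E\,h(Y(S)+d)={}&h_0(d)+\ell(S)+O(\theta)\\
&+\frac2\pi\sum_lp_l\int_\theta^{1/\theta}\frac{1-\Re\bigl(e^{\ii u(d-z_l)}\varphi_S(u)\bigr)}{u^2}\,du .
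\end{split}
\end{equation}
Apply \eqref{eq:fourier} to each term $|Y(S)+d-z_l|$. The frequencies above $1/\theta$ contribute $O(\theta)$, and those in $[\theta,1/\theta]$ give the integrals in \eqref{eq:expand}. What remains is $\E\,h_0(Y(S)+d)$.

For $0\le u\le\theta$, \eqref{eq:bounds} gives $\sum_{i\in S}|\psi_i(u)|=O(u)$. With all indices in $S$, telescoping yields
\[
\varphi_S(u)=1-\sum_i\psi_i(u)\prod_{i'<i}\varphi_{i'}(u)=1-\sum_i\psi_i(u)+O(u^2).
\]
Also $e^{\ii ud}=1+O(u)$. So, uniformly in $z\in\R$,
\[
1-e^{\ii u(d-z)}\varphi_S(u)=1-e^{\ii u(d-z)}+\sum_ie^{-\ii uz}\psi_i(u)+O(u^2).
\]
Take real parts, multiply by $2/(\pi u^2)$, and integrate over $[0,\theta]$. This gives
\[
\E\,\Lambda(Y(S)+d-z)=\Lambda(d-z)+\sum_i\bigl(\E\,\Lambda(Y_i-z)-\Lambda(-z)\bigr)+O(\theta).
\]
Sum this over $z=z_l$ with weights $p_l$, and add the affine part of $h_0$. Since $\E Y_i=0$, we get $\E\,h_0(Y(S)+d)=h_0(d)+\ell(S)+O(\theta)$. This proves \eqref{eq:expand}, and the same expansion holds for $S'$.

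\subsection{Comparing the two sets}

Match the large services of $S$ and $S'$ by class. There are $O(\theta^{-10})$ pairs, and the signatures in a pair differ by at most $\theta^{12}$ in each coordinate. Hence $|\ell(S)-\ell(S')|=O(\theta^2)$. For the same reason, for $u\in U$, the products of $\varphi_i(u)$ over the large services of the two sets differ by $O(\theta^2)$.

Since $\Re\psi_i(u)\ge0$, we have $|\varphi_i(u)-e^{-\psi_i(u)}|\le|\psi_i(u)|^2/2$. For a small service and $u\in U$ this is at most $8\theta^{-4}\delta f_i$. So in either set, the product of $\varphi_i(u)$ over the small services is within $O(\theta^6)$ of $\exp(-\sum_{i\text{ small}}\psi_i(u))$. The two exponents differ by $O(\theta^2)$, and $e^{-z}$ is $1$-Lipschitz on $\Re z\ge0$. We conclude that
\[
|\varphi_S(u)-\varphi_{S'}(u)|=O(\theta^2)\qquad(u\in U).
\]

By \eqref{eq:bounds}, both characteristic functions have derivative $O(1/\theta)$ on $[\theta,1/\theta]$. The points of $U$ are $\theta^3$ apart, so the last estimate holds on the whole interval. Finally $\int_\theta^\infty u^{-2}du=1/\theta$, so the two expansions \eqref{eq:expand} differ by $O(\theta)$. \qed

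\section{Proof of Lemma \ref{lem:round}}
\label{app:round}

Let $F$ be the set of fractional coordinates of the current vector, and let $F_1=F\cap E_1$ and $F_2=F\cap E_2$. Call a row of $M$ \emph{active} if the absolute values of its entries in $F_2$ sum to more than $2$. While $F\ne\emptyset$, we look for a nonzero direction in $\R^F$ that preserves the sums on all parts and the values of all active rows.

A part that meets $F$ meets it at least twice, since its sum is an integer. So the parts impose at most $|F|/2+|F_1|/2$ equations. If $F_2\ne\emptyset$, there are fewer than $|F_2|/2$ active rows, and hence fewer than $|F|$ equations in all. If $F_2=\emptyset$, there are no active rows and at most $|F|$ equations. These are dependent, because the equations of $\mathcal A$ and those of $\mathcal B$ have the same sum. In both cases a direction exists. Move along it until another coordinate reaches $0$ or $1$.

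After at most $|E|$ steps the vector is integral. A row keeps its value while it is active. Once inactive it stays inactive, and its final value differs from its value at that moment by at most $2$.

Each direction can be chosen as an integer vector whose length is polynomial in the size of $M$ and in $|E|$. A step multiplies the common denominator of the current vector by an entry of that direction, so all numbers keep polynomial length. \qed

\section{Computational details}
\label{app:compute}

\subsection{Rational signatures}

The risks $f_i$ are rational and are computed exactly. The other coordinates of $v_i$ are explicit expressions in $\pi$ and in the sine, cosine and sine integral of rational numbers. They can be computed in polynomial time to polynomially many bits. If $f_i=0$, then $v_i=0$. Otherwise we compute each coordinate with error at most $\theta^{12}f_i$ and clip it so that \eqref{eq:norm} holds. Classes, types and linear programs are defined from these rational vectors.

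The exact values matter only in Lemma~\ref{lem:compare}. There the errors in any coordinate sum to $O(\theta^{12})$ over a set of risk $O(1)$, and this is absorbed by the $O(\theta^2)$ terms in its proof.

\subsection{Estimating the cost of a placement}

Consider a bin with set $S$ and offset $d$. If $\sum_{i\in S}\E|Y_i|=0$, its cost is $h(d)$. Otherwise rescale so that this sum is $1$. Put $\rho=\eps/n$, and write $Y_i=Y_i'+Y_i''$ with $Y'_i=Y_i\mathbf 1\{|Y_i|\le1/\rho\}$. The random variable
\[
\xi=h(Y(S)+d)-h(Y'(S)+d)-\sum_{i\in S}\bigl(h(Y_i''+d)-h(d)\bigr)
\]
vanishes when all $Y_i''$ are zero. If $Y_i''\ne0$, the Lipschitz property gives $|\xi|\le2\sum_{i'\in S\setminus\{i\}}|Y_{i'}|$. By independence and Markov's inequality,
\[
\E|\xi|\le2\sum_{i\in S}\Pr[Y''_i\ne0]\le2\rho .
\]

Each $\E\,h(Y_i''+d)$ can be computed exactly. To estimate $\E\,h(Y'(S)+d)$, round every $Y'_i$ to a multiple of $\rho/n$, which causes an error of at most $\rho$. The rounded sum takes $O(n^2/\rho^2)$ values, and its distribution is obtained by convolution.

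In the original units, the error over all bins is at most $3\rho\sum_{i=1}^n\E|Y_i|$. By \eqref{eq:basic}, $\E|Y_i|\le2W(\cS^*)$ for every service $i$ and every placement $\cS^*$. The error is therefore at most $6\eps W(\cS^*)$.

\end{document}
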